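# A KANTOROVICH INEQUALITY FOR THE BOOTSTRAP WITH INDEPENDENT WEIGHTS IN REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

Abstract: We ask by what factor the mean of the weighted bootstrap variance estimate can exceed the variance of the least squares estimator, when the sample size, the dimension and the full rank design are arbitrary. The errors are uncorrelated and homoskedastic, and the weights are positive and *i.i.d.* with unit mean and finite variance. We find the best bound in terms of the variance and the harmonic mean of the weights, and characterise the weight distributions that are never biased upwards. These include all distributions on $[1/2,\infty)$. Gamma (equivalently, Dirichlet) weights of shape $\alpha$ are among them if and only if $\alpha\ge3$. For the Bayesian bootstrap the worst factor in dimension $p$ is asymptotic to $\frac12\log p$. The same inequality bounds the dispersion of weighted least squares with estimated variances in normal groups, uniformly in the design and the number of groups.

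Key words and phrases: Bayesian bootstrap, Efron–Stein inequality, Kantorovich inequality, many parameter regression, variance estimation, weighted least squares.

## 1. Introduction

The bootstrap of Efron (1979) and the Bayesian bootstrap of Rubin (1981) both recompute a statistic after giving random weights to the observations. In regression this means a weighted least squares fit. Chatterjee and Bose (2000) studied the resulting variance estimate for a wide class of weights, which they called the uncorrelated weights bootstrap (UBS). For regular designs with $p$ parameters and $n$ observations they proved consistency when $p^2/n\to0$. Their leading term is the same for all weights in the class. On the basis of simulations they recommended *i.i.d.* $Uniform(1/2,3/2)$ weights, and they reported biases of opposite signs for two Beta distributions.

In this paper we ask what a given weight distribution guarantees when the design is not regular and the dimension is not small. How large can the upward bias be, and for which weights is there none? For the jackknife the sign of the bias is the subject of Efron and Stein (1981). We know of no corresponding result for random weights in regression.

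We consider the model

$$\mathbf y=\mathbf X\beta+\mathbf e, \tag{1.1}$$

where $\mathbf X$ is a non-random $n\times p$ matrix with rows $\mathbf x_j^T$. Our only conditions on it are

$$\operatorname{rank}\mathbf X=p, \tag{1.2}$$

$$E\mathbf e=0,\qquad E\mathbf e\mathbf e^T=\tau^2\mathbf I,\quad \tau^2>0. \tag{1.3}$$

The least squares estimator $\hat\beta$ then has dispersion matrix $\mathrm V_n=\tau^2(\mathbf X^T\mathbf X)^{-1}$. For symmetric matrices, $\mathbf M_1\le\mathbf M_2$ means that $\mathbf M_2-\mathbf M_1$ is non-negative definite. We write $x_+=\max(x,0)$.

Under (1.3), the mean of the bootstrap variance estimate measures the efficiency lost by using random weights in place of equal ones. The classical design-free bound on such a loss is the Kantorovich inequality; see Tukey (1948) and Bloomfield and Watson (1975). It says that weighting multiplies the variance by at most

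$$\frac{(w_{\max}+w_{\min})^2}{4w_{\max}w_{\min}}. \tag{1.4}$$

For random weights, Kariya (1981) and Kurata and Kariya (1996) take the expectation of (1.4). With *i.i.d.* weights this expectation diverges as $n\to\infty$, unless the weights are bounded away from both zero and infinity. We show that for independent weights it can be replaced by a sharp constant that depends only on $Ew$, $Ew^2$ and $Ew^{-1}$.

Other work on resampling with many parameters is mostly asymptotic. Mammen (1993) treats the paired bootstrap with $p/n\to0$. El Karoui and Purdom (2018) compute the limiting bias of the weighted bootstrap for Gaussian designs with $p/n$ tending to a positive limit, and Clarté et al. (2024) treat regularised estimators for such designs. For fixed designs, Ma, Mahoney and Yu (2015) and Niu, Garg, Dereziński and Liao (2026) approximate the moments of subsampled least squares. Finite sample identities and bounds are known when subsamples are drawn with probabilities proportional to determinants of the design; see Wu (1986), Dereziński and Warmuth (2017) and Rhee, Byun and Seo (2026). Our weights do not depend on the design, and our upper bound holds for every $n$ and $p$.

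Two ideas in the proofs come from the study of random conductors. Bounding an effective quantity by a single-site calculation, and attaining the bound with a special geometry, goes back to Hashin and Shtrikman (1962); see Milton (2002). Variance inequalities of Efron–Stein type are applied to the potential in a random network by Gloria and Otto (2011), among others. No result from that literature is needed here.

## 2. The Resampling Scheme

Let $w_1,\ldots,w_n$ be *i.i.d.* copies of a random variable $w$ with distribution $F$, independent of the data. We assume

$$P(w>0)=1,\qquad Ew=1,\qquad 0<\sigma^2=\operatorname{Var}(w)<\infty. \tag{2.1}$$

With $\mathbf W=\operatorname{diag}(w_1,\ldots,w_n)$, the bootstrap estimate and the variance estimate are

$$\hat\beta_{\rm B}=(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf X^T\mathbf W\mathbf y,\qquad 
\mathrm V_{\rm UBS}=\sigma^{-2}\mathrm E_{\rm B}(\hat\beta_{\rm B}-\hat\beta)(\hat\beta_{\rm B}-\hat\beta)^T, \tag{2.2}$$

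where $\mathrm E_{\rm B}$ averages over the weights. Since the weights are positive, no resample has to be discarded. The paired bootstrap and the jackknives, which use zero weights, are not covered.

Our object of study is the worst overestimation factor

$$\Lambda_p(F)=\sup_{n,\ \mathbf X,\ \xi\ne0}\frac{\xi^TE(\mathrm V_{\rm UBS})\xi}{\xi^T\mathrm V_n\xi},\qquad \Lambda(F)=\sup_p\Lambda_p(F), \tag{2.3}$$

where $\mathbf X$ ranges over all $n\times p$ matrices of rank $p$. The corresponding infimum is zero, since $\mathrm V_{\rm UBS}=0$ when $n=p$.

Let

$$C=Ew^2=1+\sigma^2,\qquad \gamma=\frac1{Ew^{-1}}\in[0,1),\qquad \kappa=\frac{\sigma^2\gamma}{1-\gamma}. \tag{2.4}$$

Thus $\gamma$ is the harmonic mean of $F$. For any $\sigma^2>0$ and $0<\gamma<1$ there is exactly one two-point distribution with these parameters. Its atoms are the roots of $x^2-(C+\kappa)x+\kappa$, which are positive and lie on either side of $1$.

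We also need some transforms of $F$. For $t\ge0$ put $u=1/(w+t)$ and

$$A(t)=Eu,\quad B(t)=Ewu,\quad D(t)=Ewu^2,\quad N(t)=Ew^2u^2,\quad J(t)=A(t)-B(t). \tag{2.5}$$

They are finite for $t>0$, and also for $t=0$ if $\gamma>0$. Note that $J=-\operatorname{Cov}(w,u)>0$. Define

$$\psi(t)=\frac{CD(t)-N(t)}{A(t)J(t)}. \tag{2.6}$$

Let $F_\alpha$ be the Gamma distribution with shape $\alpha$ and mean one. Since $\hat\beta_{\rm B}$ is unchanged when the weights are rescaled, $F_\alpha$ gives the $Dirichlet(\alpha,\ldots,\alpha)$ bootstrap, normalised in (2.2) by $\sigma^2=1/\alpha$. The case $\alpha=1$ is the Bayesian bootstrap.

## 3. Main Results

In Theorems 3.1–3.3 we assume (1.1)–(1.3) and *i.i.d.* weights satisfying (2.1).

**Theorem 3.1.** *If $\gamma=0$ then $\Lambda(F)=\infty$. If $\gamma>0$, let*

$$\Lambda^*=\begin{cases}1+\dfrac{(C-\kappa-\gamma)_+^2}{4\sigma^2(\kappa+\gamma)}, & \text{if }\gamma\ge1-\sigma^2,\\[3mm] 1+\dfrac{(C-2\kappa)_+^2}{4\kappa(C-\kappa)}, & \text{if }\gamma<1-\sigma^2.\end{cases} \tag{3.1}$$

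(a) *For every $n$, $p$ and $\mathbf X$ we have $E\,\mathrm V_{\rm UBS}\le\Lambda^*\mathrm V_n$. More generally, for any non-negative definite matrices $\mathbf G_1,\ldots,\mathbf G_n$ with nonsingular sum,*

$$E\Big[\Big(\sum_j w_j\mathbf G_j\Big)^{-1}\Big(\sum_j w_j^2\mathbf G_j\Big)\Big(\sum_j w_j\mathbf G_j\Big)^{-1}\Big]\le(1+\sigma^2\Lambda^*)\Big(\sum_j\mathbf G_j\Big)^{-1}. \tag{3.2}$$

(b) *For every $F$, $\Lambda(F)$ is at least the first expression in* (3.1). *Hence $\Lambda(F)=\Lambda^*$ whenever $\gamma\ge1-\sigma^2$.*

(c) *If $F$ is a two-point distribution then $\Lambda(F)=\Lambda^*$. Hence* (3.1) *is the best bound in terms of $\sigma^2$ and $\gamma$.*

The matrices in (3.2) may have any rank, so the bound also holds when one weight is given to each cluster of observations. If the errors are heteroskedastic or correlated with $E\mathbf e\mathbf e^T\le\tau^2\mathbf I$, the proof still gives $E\,\mathrm V_{\rm UBS}\le\Lambda^*\tau^2(\mathbf X^T\mathbf X)^{-1}$, but the right side is then no longer a multiple of the true dispersion.

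By (b), $\Lambda(F)\ge1$ always. The next result identifies the distributions that have no upward bias for any design.

**Theorem 3.2.** *We have $\Lambda(F)=1$ if and only if $\gamma>0$ and $\psi(t)\ge C$ for all $t\ge0$. In particular, $\Lambda(F)=1$ whenever $P(w\ge1/2)=1$. The constant $1/2$ cannot be replaced by a smaller one.*

Note that no upper bound on the weights is required. The Gamma family shows all the possible types of behaviour.

**Theorem 3.3.** *For Gamma weights with shape $\alpha$:*

(a) *if $\alpha\ge3$, then $\Lambda(F_\alpha)=1$;*

(b) *if $1<\alpha<3$, then $\Lambda(F_\alpha)=(\alpha+1)^2/\{8(\alpha-1)\}>1$;*

(c) *if $\alpha=1$, then $\Lambda_p(F_1)=(\frac12+o(1))\log p$ as $p\to\infty$;*

(d) *if $\alpha<1$, then already $\Lambda_1(F_\alpha)=\infty$.*

Thus the Bayesian bootstrap is the critical member of the family. Part (c) is uniform in the sample size and allows leverages arbitrarily close to one.

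Independent random weights also arise when variances are estimated by replication.

**Theorem 3.4.** *Let $\mathbf y_j\sim N(\mathbf X_j\beta,\tau_j^2\mathbf I)$, $j=1,\ldots,n$, be independent, with $\tau_j^2>0$ and $\sum_j\mathbf X_j^T\mathbf X_j$ nonsingular. Let $R_j$ be the residual sum of squares from a separate fit in group $j$, with $\nu_j\ge\nu\ge5$ degrees of freedom. Let $\tilde\beta$ be the weighted least squares estimator that gives weight $(\nu_j-2)/R_j$ to group $j$. Then*

$$\operatorname{Cov}(\tilde\beta)\le\frac{\nu-2}{\nu-4}\Big(\sum_j\tau_j^{-2}\mathbf X_j^T\mathbf X_j\Big)^{-1}. \tag{3.3}$$

*For each integer $\nu\ge5$, no smaller constant is valid for all $n$.*

When the $\nu_j$ are equal, $\tilde\beta$ is the usual two-stage estimator, and for a common mean it is that of Graybill and Deal (1959). The factor $(\nu-2)/(\nu-4)$ is known as a limit for $n\to\infty$ with $p$ fixed; see Cochran (1937) and Carroll and Cline (1988). Theorem 3.4 shows that this limit is an upper bound in every finite sample and every dimension. The bound of Kariya (1981) and Kurata and Kariya (1996) is smaller for two groups, but for fixed degrees of freedom it tends to infinity with $n$.

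Finally, Theorems 3.1 and 3.2 fail if the weights are only uncorrelated.

**Proposition 3.1.** *There are exchangeable, uncorrelated weights $w_1,\ldots,w_4\ge1/2$, each satisfying* (2.1), *such that $E\,\mathrm V_{\rm UBS}=\frac{27}{25}\mathrm V_n$ for the mean of four observations.*

## 4. Some Numerical Results

Table 1 is computed from Theorem 3.1, with each distribution scaled to have mean one. The first three rows are the *i.i.d.* schemes simulated by Chatterjee and Bose (2000).

Table 1. The worst overestimation factor.

| $F$ | $\sigma^2$ | $\gamma$ | $\Lambda(F)$ |
|---|---|---|---|
| $Uniform(1/2,3/2)$ | $1/12$ | $1/\log3$ | $1$ |
| $Beta(7,2)$ | $1/35$ | $27/28$ | $1$ |
| $Beta(2,7)$ | $7/20$ | $9/16$ | between $121/112$ and $9/8$ |
| Gamma, $\alpha=4$ | $1/4$ | $3/4$ | $1$ |
| Gamma, $\alpha=2$ | $1/2$ | $1/2$ | $9/8$ |
| Gamma, $\alpha=3/2$ | $2/3$ | $1/3$ | $25/16$ |
| Lognormal | $1$ | $1/2$ | $25/24$ |

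For the uniform weights, (1.4) gives only $\Lambda(F)\le4$. For the other rows it gives no bound that is free of $n$. The third row shows what we leave open: if $\gamma<1-\sigma^2$ and the criterion of Theorem 3.2 fails, we have the exact value of $\Lambda(F)$ only for two-point distributions.

For the sample mean, symmetry shows that $\mathrm V_{\rm UBS}$ is a non-random multiple of $s^2/n$, where $s^2$ is the unbiased sample variance. With $Beta(7,2)$ weights the multiple is therefore at most one, while for the paired bootstrap it is $1+O(n^{-1})$. So the excess of about 30 percent reported for these weights in Table 1 of Chatterjee and Bose (2000) cannot be a property of the estimate (2.2).

## 5. Proofs

Fix $\xi\ne0$. Given non-negative definite $\mathbf G_1,\ldots,\mathbf G_n$ with nonsingular sum, write

$$\mathbf S=\sum_j\mathbf G_j,\qquad \mathbf G=\sum_jw_j\mathbf G_j,\qquad z=\mathbf G^{-1}\xi,\qquad \|x\|_j^2=x^T\mathbf G_jx .$$

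In the regression model take $\mathbf G_j=\mathbf x_j\mathbf x_j^T$, and put $\theta=\mathbf W\mathbf Xz$ and $\eta=\mathbf X\mathbf S^{-1}\xi$. Since $\mathbf X^T\theta=\mathbf X^T\eta=\xi$, the vector $\theta-\eta$ is orthogonal to the column space of $\mathbf X$, which contains $\eta$. Also $\xi^T(\hat\beta_{\rm B}-\hat\beta)=(\theta-\eta)^T\mathbf e$. Hence, by (1.3),

$$1+\sigma^2\,\frac{\xi^TE(\mathrm V_{\rm UBS})\xi}{\xi^T\mathrm V_n\xi}=1+\frac{E\|\theta-\eta\|^2}{\|\eta\|^2}=\frac{E\sum_jw_j^2\|z\|_j^2}{\xi^T\mathbf S^{-1}\xi}. \tag{5.1}$$

Let $K_p=1+\sigma^2\Lambda_p(F)$ and $K=1+\sigma^2\Lambda(F)$ be the corresponding suprema of (5.1). We write $E_j$ for integration over $w_j$ alone, and often drop the argument $t$ in (2.5). Since $wu=1-tu$, for $t>0$ we have

$$B=1-tA,\qquad D=AB-t\operatorname{Var}(u),\qquad N=B^2+t^2\operatorname{Var}(u). \tag{5.2}$$

Moreover, whenever $A$ is finite,

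$$E(w+t)(u-A)^2=A-2A+(1+t)A^2=AJ. \tag{5.3}$$

The first lemma reduces the matrix problem to an inequality for one weight.

**Lemma 5.1.** *Let $w_1,\ldots,w_n$ be independent and positive, with $Ew_j=1$ and $Ew_j^{-1}<\infty$. Suppose there are constants $c,\ell>0$ and $\mu\ge0$ such that the transforms of each $w_j$ satisfy*

$$N+\ell AJ+\mu J^2\le cD\qquad\text{for all }t\ge0. \tag{5.4}$$

*Then*

$$E\sum_jw_j^2\|z\|_j^2\le\Big\{c+\frac{(c-\ell)_+^2}{4(\ell+\mu)}\Big\}\,\xi^T\mathbf S^{-1}\xi. \tag{5.5}$$

**Proof of Lemma 5.1.** Since $\mathbf G\ge(\min_jw_j)\mathbf S$, the vector $z$ is integrable. Put

$$\bar z=Ez,\qquad \rho=\xi^T\bar z=E\sum_jw_j\|z\|_j^2>0,\qquad \Gamma=\bar z^T\mathbf S\bar z,\qquad \Delta=\Gamma-\rho .$$

From $\mathbf Gz=\xi$ and $E\mathbf G=\mathbf S$ we get two expressions for $\Delta$:

$$\Delta=E\sum_iw_i\|z-\bar z\|_i^2=\sum_jE\big[(1-w_j)\,\bar z^T\mathbf G_jz\big]. \tag{5.6}$$

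In particular $\Delta\ge0$. Let $Q$ denote the left side of (5.5), and define

$$T_1=\sum_jE(z-E_jz)^T\mathbf G(z-E_jz),\qquad T_2=\sum_jE\big\|E_j[(1-w_j)z]\big\|_j^2 .$$

We show the following:

$$Q+\ell T_1+\mu T_2\le c\rho, \tag{5.7}$$

$$T_1\ge\Delta, \tag{5.8}$$

$$T_2\ge\Delta^2/\Gamma. \tag{5.9}$$

These give $0\le Q\le c\rho-\ell\Delta-\mu\Delta^2/\Gamma$. By the Cauchy–Schwarz inequality, $\rho^2\le\Gamma\,\xi^T\mathbf S^{-1}\xi$. With $r=\Delta/\rho\ge0$ it follows that

$$\frac Q{\xi^T\mathbf S^{-1}\xi}\le\frac{\Gamma Q}{\rho^2}\le(1+r)(c-\ell r)-\mu r^2=c+(c-\ell)r-(\ell+\mu)r^2 .$$

Maximising over $r\ge0$ gives (5.5). It remains to check (5.7)–(5.9).

**Proof of (5.7).** Fix $j$ and all the weights except $w_j$, and let $\mathbf H_j=\sum_{i\ne j}w_i\mathbf G_i$. The matrix $\mathbf G_j+\mathbf H_j$ is positive definite. So there are a basis $f_1,\ldots,f_p$ and numbers $g_k\in[0,1]$ such that the forms $\mathbf G_j$ and $\mathbf H_j$ are diagonal in this basis, with entries $g_k$ and $1-g_k$. Then

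$$z=\sum_k\frac{f_k^T\xi}{w_jg_k+1-g_k}\,f_k .$$

Terms with $g_k=0$ do not depend on $w_j$ and do not contribute to $\|\cdot\|_j$. For the other terms put $t_k=(1-g_k)/g_k$ and $\pi_k=(f_k^T\xi)^2/g_k$. Summing over these $k$, and using (5.3) for the third identity, we have

$$E_jw_j^2\|z\|_j^2=\sum_k\pi_kN(t_k),\qquad E_jw_j\|z\|_j^2=\sum_k\pi_kD(t_k),$$

$$E_j(z-E_jz)^T\mathbf G(z-E_jz)=\sum_k\pi_kA(t_k)J(t_k),\qquad \big\|E_j[(1-w_j)z]\big\|_j^2=\sum_k\pi_kJ(t_k)^2 .$$

Apply (5.4) at each $t_k$, integrate over the other weights, and sum over $j$.

**Proof of (5.8).** Fix $i$ and condition on $w_i$. Since $Ew_i\|z\|_i^2\le\rho$, the vector $\mathbf G_i^{1/2}z$ is conditionally square integrable almost surely, and

$$E\big[\|z-\bar z\|_i^2\,\big|\,w_i\big]=\|E(z|w_i)-\bar z\|_i^2+E\big[\|z-E(z|w_i)\|_i^2\,\big|\,w_i\big].$$

By independence, $E(z|w_i)-\bar z=E(z-E_iz\,|\,w_i)$. Jensen's inequality therefore bounds the first term by $E[\|z-E_iz\|_i^2\,|\,w_i]$.

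For the second term we use the inequality of Efron and Stein (1981) and Steele (1986): a square integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_jE(f-E_jf)^2$. Applied to each coordinate of $\mathbf G_i^{1/2}z$, it bounds the second term by $\sum_{j\ne i}E[\|z-E_jz\|_i^2\,|\,w_i]$. Hence

$$Ew_i\|z-\bar z\|_i^2\le\sum_{j=1}^nEw_i\|z-E_jz\|_i^2 .$$

Sum over $i$ and use the first expression in (5.6).

**Proof of (5.9).** The second expression in (5.6) gives $\Delta=\sum_jE\,\bar z^T\mathbf G_jE_j[(1-w_j)z]$. Since $\sum_j\|\bar z\|_j^2=\Gamma$, the Cauchy–Schwarz inequality yields $\Delta^2\le\Gamma T_2$. This completes the proof of the lemma.

The next lemma supplies (5.4).

**Lemma 5.2.** *Assume* (2.1) *and $\gamma>0$. Then for all $t\ge0$ we have $J\le(1-\gamma)A$ and*

$$CD-N\ge2\kappa AJ+\frac{\gamma-\kappa}{1-\gamma}J^2. \tag{5.10}$$

*Consequently*

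$$\psi(t)\ge\kappa+\min(\kappa,\gamma). \tag{5.11}$$

*If $F$ is a two-point distribution, then* (5.10) *is an equality and $J/B=\sigma^2/(\kappa+t)$.*

**Proof of Lemma 5.2.** By monotone convergence we may assume $t>0$. Let $f=(u-A)/J$. Then $Ef=0$ and $Ewf=-1$, so $E(1-w)f=E(\gamma-w)f=1$. Two applications of the Cauchy–Schwarz inequality give

$$1\le\sigma^2Ef^2,\qquad 1\le E\frac{(\gamma-w)^2}{w}\,Ewf^2=(1-\gamma)Ewf^2 .$$

Since $\sigma^2/(1-\gamma)=\sigma^2+\kappa$, the numbers

$$\epsilon_0=\sigma^2Ef^2-1,\qquad \epsilon_1=\sigma^2Ewf^2-\sigma^2-\kappa$$

are non-negative. Put $T=t(1+\epsilon_0)+\epsilon_1$. By (5.3), $E(w+t)f^2=A/J$, and therefore

$$\sigma^2A/J=\sigma^2+\kappa+T,\qquad \sigma^2B/J=\kappa+T. \tag{5.12}$$

The first of these gives $J\le(1-\gamma)A$.

By (5.2), $CD-N=B(\sigma^2A+J)-t(C+t)\operatorname{Var}(u)$. Thus $\sigma^2/J^2$ times the left side of (5.10) equals

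$$(\kappa+T)(C+\kappa+T)-t(1+\epsilon_0)(C+t).$$

We have $\sigma^2(\gamma-\kappa)/(1-\gamma)=\kappa(1-\sigma^2-\kappa)$, so $\sigma^2/J^2$ times the right side equals $\kappa(C+\kappa+2T)$. The difference is

$$T(C+T)-t(1+\epsilon_0)(C+t),$$

which is non-negative because $T\ge t(1+\epsilon_0)\ge t$. This proves (5.10). Dividing by $AJ$ and using $0<J/A\le1-\gamma$ gives (5.11).

If $F$ has two atoms, the functions with mean zero form a one-dimensional space, which contains $f$, $1-w$ and $(\gamma-w)/w$. Both uses of the Cauchy–Schwarz inequality are then equalities. So $\epsilon_0=\epsilon_1=0$ and $T=t$, which gives the last assertion.

We now construct the extremal designs.

**Lemma 5.3.** *Assume* (2.1), *and let $\gamma_p$ be the harmonic mean of $w_1,\ldots,w_p$. For all $p\ge1$ and $b>0$,*

$$K_p\ge E\frac{Cb}{(\gamma_p+b)^2}. \tag{5.13}$$

*If $\gamma>0$, then for all $t\ge0$ and $0\le r\le J(t)/B(t)$,*

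$$K\ge(1+r)\{C-\psi(t)r\}. \tag{5.14}$$

**Proof of Lemma 5.3.** Let $\xi=p^{-1/2}(1,\ldots,1)^T$ and $\mathbf M=t(\mathbf I-\xi\xi^T)+b\xi\xi^T$. Form $\mathbf X$ by stacking $\mathbf I_p$ on $m$ copies of $(\mathbf M/m)^{1/2}$, each row having its own weight. Then $\mathbf S=\mathbf I+\mathbf M$ and $\xi^T\mathbf S^{-1}\xi=1/(1+b)$.

Let $\mathbf W_p=\operatorname{diag}(w_1,\ldots,w_p)$. As $m\to\infty$, the strong law gives

$$\mathbf G\to\mathbf W_p+\mathbf M,\qquad \sum_jw_j^2\mathbf G_j\to\mathbf W_p^2+C\mathbf M .$$

Let $A_p,B_p,D_p,N_p$ be the transforms (2.5) of the empirical distribution of $w_1,\ldots,w_p$. Direct substitution shows that $(\mathbf W_p+\mathbf M)^{-1}\xi$ has coordinates $p^{-1/2}(w_j+t)^{-1}/(B_p+bA_p)$. By (5.1), Fatou's lemma and the empirical version of (5.2),

$$K_p\ge(1+b)\,E\,\frac{N_p+C(A_pB_p-D_p)+CbA_p^2}{(B_p+bA_p)^2}. \tag{5.15}$$

For $t=0$ we have $B_p=N_p=1$ and $A_p=D_p=1/\gamma_p$, and (5.13) follows.

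If $\gamma>0$, let $p\to\infty$ in (5.15) and use Fatou's lemma again. This gives

$$K\ge(1+b)\frac{CA(B+bA)-\psi AJ}{(B+bA)^2}=(1+r)(C-\psi r),\qquad r=\frac J{B+bA}.$$

As $b$ varies, $r$ covers $(0,J/B)$. The end points follow by continuity.

**Proof of Theorem 3.1.** If $\gamma=0$ then $\gamma_p\to0$ almost surely. So (5.13) gives $K\ge C/b$ for every $b>0$, and $K=\infty$. Now let $\gamma>0$, and note that $\gamma\ge1-\sigma^2$ if and only if $\kappa\ge\gamma$.

(a) If $\kappa\ge\gamma$, then (5.11) gives (5.4) with $c=C$, $\ell=\kappa+\gamma$ and $\mu=0$. If $\kappa<\gamma$, then (5.10) gives (5.4) with

$$c=C,\qquad \ell=2\kappa,\qquad \mu=\frac{\gamma-\kappa}{1-\gamma},\qquad\text{so that}\quad \ell+\mu=\frac{\kappa(C-\kappa)}{\sigma^2}. \tag{5.16}$$

In both cases the constant in (5.5) is $1+\sigma^2\Lambda^*$. Since $\xi$ is arbitrary, this proves (3.2), and (5.1) gives the bound for $\mathrm V_{\rm UBS}$.

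(b) At $t=0$ we have

$$\psi(0)=\frac{\gamma(C-\gamma)}{1-\gamma}=\kappa+\gamma,\qquad \frac JB=\frac{1-\gamma}\gamma=\frac{C-\gamma}{\kappa+\gamma}.$$

So $r=(C-\kappa-\gamma)_+/\{2(\kappa+\gamma)\}$ is allowed in (5.14). It gives $K\ge C+(C-\kappa-\gamma)_+^2/\{4(\kappa+\gamma)\}$, as required.

(c) By (b) we may assume $\kappa<\gamma$. Take $\ell$ and $\mu$ from (5.16). By Lemma 5.2, $\psi=\ell+\mu J/A$. Choose $r=J/B=\sigma^2/(\kappa+t)$, so that $(1+r)J/A=r$. Then (5.14) reads

$$K\ge C+(C-\ell)r-(\ell+\mu)r^2 .$$

As $t$ varies, we obtain this for all $0\le r\le\sigma^2/\kappa$. That interval contains the maximiser $r=\sigma^2(C-2\kappa)_+/\{2\kappa(C-\kappa)\}$, and so $K\ge1+\sigma^2\Lambda^*$.

**Proof of Theorem 3.2.** The condition $\gamma>0$ is necessary by Theorem 3.1, so assume it. If $\psi\ge C$ everywhere, Lemma 5.1 with $c=\ell=C$ and $\mu=0$ gives $K\le C$, that is, $\Lambda(F)=1$. If $\psi(t)<C$ for some $t$, then (5.14) with a small $r>0$ gives $K>C$.

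Suppose $w\ge1/2$, and put $d=1+2\sigma^2$. Then $E(w-\frac12)(w-d)=0$, and therefore

$$0\le E\frac{(w-\frac12)(w-d)^2}{w}=-d\,E\frac{(w-\frac12)(w-d)}w=d\Big(d-\frac12-\frac d{2\gamma}\Big).$$

Hence $1/\gamma-1\le2\sigma^2/d$, which means $\kappa\ge\frac12+\sigma^2$. Also $\gamma\ge\frac12$. Now (5.11) gives $\psi\ge C$.

Finally, fix $0<a<1/2$ and consider the distribution with mean one and atoms $a$ and $1+\sigma^2/(1-a)$. It has variance $\sigma^2$, and $\kappa$ is the product of its atoms. As $\sigma^2\to0$ we have $\kappa\to a$ and $\gamma=\kappa/(\kappa+\sigma^2)\to1$. By Theorem 3.1(c), $\Lambda(F)\to1/\{4a(1-a)\}>1$.

For the Bayesian bootstrap $\gamma=0$, and Lemma 5.1 does not apply. We need to control how small the argument $t$ can be. Let $h_j=\mathbf x_j^T\mathbf S^{-1}\mathbf x_j$ be the leverage of row $j$. If $0<h_j<1$, then $\mathbf H_j=\sum_{i\ne j}w_i\mathbf x_i\mathbf x_i^T$ is nonsingular, and we put $t_j=1/(\mathbf x_j^T\mathbf H_j^{-1}\mathbf x_j)$.

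**Lemma 5.4.** *Let $F=F_1$, $p\ge3$ and $0<h_j<1$. There is an absolute constant $c_0$ such that*

$$\{EA(t_j)^2\}^{1/2}\le\log\frac1{1-h_j}+\log\log p+c_0 .$$

**Proof of Lemma 5.4.** An exponential variable is stochastically larger than a $Uniform(0,1)$ variable, so $A(t)\le\log(1+1/t)$.

Put $q_i=(\mathbf S-\mathbf x_j\mathbf x_j^T)^{-1/2}\mathbf x_i$. Then $\sum_{i\ne j}q_iq_i^T=\mathbf I$ and $\|q_j\|^2=h_j/(1-h_j)$. Define

$$\mathbf U=\sum_{i\ne j}w_iq_iq_i^T,\qquad \lambda=\lambda_{\min}(\mathbf U),\qquad R=\frac{q_j^T(\mathbf U+p^{-1}\mathbf I)^{-1}q_j}{\|q_j\|^2}.$$

We have $1/t_j=q_j^T\mathbf U^{-1}q_j\le\|q_j\|^2R\{1+(p\lambda)^{-1}\}$. Hence

$$A(t_j)\le\log\frac1{1-h_j}+\log(1+R)+\log\Big(1+\frac1{p\lambda}\Big). \tag{5.17}$$

The Gauss–Markov theorem gives $(\mathbf U+p^{-1}\mathbf I)^{-1}\le\sum_{i\ne j}(w_i+p^{-1})^{-1}q_iq_i^T$. So $ER\le A(1/p)\le\log(1+p)$. By Markov's inequality, $\log(1+R)$ exceeds $\log\{1+\log(1+p)\}+x$ with probability at most $\exp(-x)$. Its $L^2$ norm is therefore at most $\log\log p$ plus an absolute constant.

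For the last term in (5.17) we use Theorem 3.6 of Tropp (2012). Applied to the negatives of independent random non-negative definite matrices $\mathbf Y_i$, it states that for every $s>0$,

$$P\Big[\lambda_{\min}\Big(\sum_i\mathbf Y_i\Big)\le x\Big]\le\exp(sx)\,\operatorname{tr}\exp\Big\{\sum_i\log E\exp(-s\mathbf Y_i)\Big\}.$$

For $i\ne j$ with $q_i\ne0$ we have $\|q_i\|\le1$, and concavity of the logarithm gives

$$\log E\exp(-sw_iq_iq_i^T)=-\frac{\log(1+s\|q_i\|^2)}{\|q_i\|^2}\,q_iq_i^T\le-\log(1+s)\,q_iq_i^T .$$

Taking $s=1/x$, we obtain $P[\lambda\le x]\le3px$. Thus $P[(p\lambda)^{-1}\ge x]\le3/x$, and the last term in (5.17) has $L^2$ norm bounded by an absolute constant.

**Proof of Theorem 3.3.** For $\alpha>1$ we have $\sigma^2=1/\alpha$ and $\gamma=\kappa=1-\sigma^2$. By Theorem 3.1(b),

$$\Lambda(F_\alpha)=1+\frac{(3-\alpha)_+^2}{8(\alpha-1)},$$

which is (a) and (b). For $\alpha<1$, (5.13) with $p=1$ gives $K_1\ge C\,P(w\le b)/(4b)$. This tends to infinity as $b\to0$, which is (d).

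Now let $\alpha=1$, so that $\sigma^2=1$ and $C=2$. Since $P(w^{-1}>x)\sim1/x$, truncation at $p\log p$ and Chebyshev's inequality show that $\gamma_p\log p\to1$ in probability. With $b=1/\log p$, (5.13) gives

$$\frac{K_p}{\log p}\ge E\frac2{(1+\gamma_p\log p)^2}\to\frac12 .$$

This is the lower bound in (c).

For the upper bound, normalise so that $\|\eta\|=1$, and put $Z=\|\theta-\eta\|^2$ and $v=\mathbf Xz$. By (5.1) we have to bound $EZ$. By the Cauchy–Binet formula, $\hat\beta_{\rm B}$ is a convex combination of the exact fits to $p$ linearly independent rows, with coefficients that do not depend on $\mathbf y$. So $\theta$ is a bounded function of the weights, and $EZ<\infty$.

Fix $L>2$. Because $\theta-\eta$ is orthogonal to the column space of $\mathbf X$,

$$(\theta_j-\eta_j)^2\le(1-h_j)Z,\qquad Z=\sum_jY_j,\quad\text{where } Y_j=(\theta_j-\eta_j)(\theta_j-Lv_j). \tag{5.18}$$

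If $h_j$ is $0$ or $1$, then $Y_j=0$. For any other row, the Sherman–Morrison formula gives

$$v_j=\frac{a_j}{w_j+t_j},\qquad \theta_j=w_jv_j,$$

where $a_j$ and $t_j$ do not depend on $w_j$. Here $a_j=\lim_{w_j\to\infty}\theta_j$ is bounded, so $v_j$ and $Y_j$ are integrable by Lemma 5.4.

Let $\delta=p^{-1}(\log p)^{-4}$, and split these rows into

$$\mathcal L=\{j:\delta<1-h_j<1\},\qquad \mathcal H=\{j:0<1-h_j\le\delta\}.$$

We show that, as $p\to\infty$ with $L$ fixed, uniformly in $n$, $\mathbf X$ and $\xi$,

$$\sum_{j\in\mathcal L}EY_j\le\Big(\frac L4+o(1)\Big)\log p, \tag{5.19}$$

$$\sum_{j\in\mathcal H}EY_j\le O(1)+o(1)\,EZ. \tag{5.20}$$

Together these give $EZ\le(L/4+o(1))\log p$, and (c) follows on letting $L\downarrow2$. We use two facts about exponential weights:

$$A=B+D,\qquad N\le2D. \tag{5.21}$$

The first is an integration by parts. The second holds because $Ew(2-w)u^2\ge(2+t)^{-2}Ew(2-w)=0$.

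**Proof of (5.19).** With the transforms evaluated at $t_j$, and since $LD-N>0$,

$$E_jY_j=\eta_ja_j(LA-B)-a_j^2(LD-N)\le\eta_j^2\,\phi(t_j),\qquad \phi=\frac{(LA-B)^2}{4(LD-N)} .$$

The function $\phi$ is continuous on $(0,\infty)$ and tends to $(L-1)^2/\{4(L-2)\}$ as $t\to\infty$. As $t\to0$ we have $A\to\infty$ and $B,N\to1$, so that $\phi=LA/4+O(1)$ by (5.21). Hence $\phi\le LA/4+c_L$ for all $t>0$, with $c_L$ depending only on $L$. Now use Lemma 5.4, together with $\sum_j\eta_j^2=1$ and $\log(1/\delta)\sim\log p$.

**Proof of (5.20).** Since $\sum_jh_j=p$, the set $\mathcal H$ has at most $2p$ elements. Put $\epsilon=(2p\delta)^{1/2}=\sqrt2(\log p)^{-2}$. By (5.18),

$$\sum_{\mathcal H}(\theta_j-\eta_j)^2\le\epsilon^2Z,\qquad \sum_{\mathcal H}\theta_j^2\le2+2\epsilon^2Z. \tag{5.22}$$

So $\sum_{\mathcal H}E(\theta_j-\eta_j)\theta_j\le1+\frac32\epsilon^2EZ$, and it remains to bound $\sum_{\mathcal H}E(\eta_j-\theta_j)v_j$.

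Put $m_j=E_j\theta_j=a_jB$. Then

$$E_j(\eta_j-\theta_j)v_j=\frac AB\,m_j(\eta_j-m_j)+\frac{AB-D}{B^2}\,m_j^2 .$$

By (5.2) we have $D\le AB$ and $B\le1$. With (5.21) these give $A/B\le1+A$ and $AB-D\le B^2$. Also $m_j(\eta_j-m_j)\le|\eta_j|\,|\eta_j-m_j|$. Jensen's inequality and (5.18) give $E(\eta_j-m_j)^2\le(1-h_j)EZ$ and $Em_j^2\le E\theta_j^2$. Therefore

$$E(\eta_j-\theta_j)v_j\le|\eta_j|\,\big[(1-h_j)E\{1+A(t_j)\}^2\big]^{1/2}(EZ)^{1/2}+E\theta_j^2 .$$

The function $x^{1/2}\log(1/x)$ is increasing near zero. So for $j\in\mathcal H$ and large $p$, Lemma 5.4 bounds the factor $[\cdots]^{1/2}$ by $2\delta^{1/2}\log p$. Since $\sum_{\mathcal H}|\eta_j|\le(2p)^{1/2}$, we conclude from (5.22) that

$$\sum_{\mathcal H}E(\eta_j-\theta_j)v_j\le2\epsilon\log p\,(EZ)^{1/2}+2+2\epsilon^2EZ .$$

As $\epsilon\log p\to0$, this proves (5.20) and completes the proof of the theorem.

**Proof of Theorem 3.4.** Put $\mathbf G_j=\tau_j^{-2}\mathbf X_j^T\mathbf X_j$ and $w_j=(\nu_j-2)\tau_j^2/R_j$. By normality, the $w_j$ are independent of each other and of the vectors $\mathbf X_i^T\mathbf y_i$. Conditioning on the weights shows that $\tilde\beta$ is unbiased and that $\xi^T\operatorname{Cov}(\tilde\beta)\xi=E\sum_jw_j^2\|z\|_j^2$.

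The weight $w_j$ is distributed as $(\nu_j-2)/\chi^2_{\nu_j}$. It has mean one, and its parameters (2.4) are

$$C_j=\frac{\nu_j-2}{\nu_j-4},\qquad \gamma_j=\frac{\nu_j-2}{\nu_j},\qquad \kappa_j=C_j .$$

By (5.11) its transforms satisfy $N\le C_j(D-AJ)$. Since $N\ge0$, this remains true when $C_j$ is increased to $c=(\nu-2)/(\nu-4)$. Lemma 5.1 with $\ell=c$ and $\mu=0$ now gives (3.3).

For a common mean, with equal variances and $\nu+1$ observations in each group, the ratio of the variance of $\tilde\beta$ to that of the Gauss–Markov estimator is $E[n\sum_jw_j^2/(\sum_jw_j)^2]$. By the strong law and Fatou's lemma, its lower limit as $n\to\infty$ is at least $c$.

**Proof of Proposition 3.1.** With probability $1/4$ let all four weights equal $3/2$. Otherwise let them be a uniformly random permutation of $(1/2,1/2,1/2,11/6)$. Then $Ew_1=1$, and

$$\sigma^2=\frac1{16}+\frac34\cdot\frac{13}{36}=\frac13,\qquad \operatorname{Cov}(w_1,w_2)=\frac1{16}-\frac34\cdot\frac1{12}=0 .$$

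For the sample mean, $\|\theta-\eta\|^2/\|\eta\|^2=4\sum_jw_j^2/(\sum_jw_j)^2-1$. This equals $0$ in the first case and $12/25$ in the second. The identity (5.1) does not use independence, and it gives $E\,\mathrm V_{\rm UBS}/\mathrm V_n=3\cdot\frac34\cdot\frac{12}{25}=\frac{27}{25}$.
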